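# When a Little Noise Is Enough: Wide ReLU Networks Trained with Adam Generalize Equality Patterns over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward network trained on one-hot encoded words cannot extend a rule such as AA or AAB to letters it has never seen. Glickman showed that, for SGD, this impossibility persists approximately when a little noise is added to the encoding. He asked what happens for Adam and for other patterns.

We study a ReLU network with one hidden layer and Gaussian initialization. Both layers are trained by Adam, with decaying layerwise learning rates and growing batches. We prove that an arbitrarily small amount of Gaussian noise lets this network learn every pattern defined by equalities between letters, and apply it to words made of unseen letters. The width and the training alphabet must be large, and Adam's stabilizer $\varepsilon$ must be small relative to the noise. The number of training steps does not depend on the noise level, the width or the alphabet size. A complementary impossibility bound shows that, for a fixed training length, the critical noise level is of order $m\varepsilon$, where $m$ is the width. Our constants are not explicit, and the alphabets are so large that training words rarely share a letter.

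# Chapter 1. Introduction

Someone who is told that AAB and CCD are good words, and that ABA and CDE are bad ones, will readily accept YYZ. Whether a neural network without built-in variables can do the same has been debated since the work of Marcus [13].

For one-hot encodings it cannot. Brugiapaglia, Liu and Tupper [5] proved that a network trained by SGD or Adam gives YY and YZ ratings with the same distribution. Their proof uses an orthogonal matrix $\mathcal T$ that fixes the training data and exchanges the two words.

Glickman [9] added Gaussian noise to the one-hot vectors. For SGD from zero initialization, under smoothness assumptions, he bounded the difference between the two ratings by a constant times $\|\mathcal T^\top\mathcal T-I\|_F$ [9, Theorem 3.4]. In that setting a little noise can only help a little. His experiments used Adam and random initialization, and he left both as open problems, together with the study of general patterns.

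## 1.1 Objectives

We ask which patterns noise makes learnable, and how much noise is needed. Our learner is a ReLU network with one hidden layer of width $m$, trained by Adam with the schedules of Assumption 2.2. The noise level is $\sigma$ and the alphabet has $N$ letters. For $\sigma\le N^{-1/2}$ we prove the following.

- **Noise makes every equality pattern learnable (Theorem 3.7).** Fix a pattern and a target error. After a number of steps that does not depend on $\sigma$, $m$ or $N$, the network reaches that error on words made of unseen letters. This requires $\sigma>0$, and that the width, the training alphabet and $\sigma/(m\varepsilon)$ are large enough.
- **The noise threshold has the right order (Theorem 2.6).** After a fixed number of steps, the mean ratings of any two such words differ by $O(\sigma+\sigma/(m\varepsilon))$.

The first result also covers larger $\sigma$ if the encodings are rescaled to have length of order one. It implies that Glickman's bound has no analogue for Adam with a constant independent of $\varepsilon$.

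The mechanism is as follows. Consider the weight that reads an unseen coordinate $\ell$ in position $p$. A training word gives it a gradient proportional to the $\ell$-th noise coordinate of the letter in position $p$. Adam divides out the factor $\sigma$, so this weight takes a full-size step. If two positions of the word hold the same letter, their weights take the *same* step, for every unseen $\ell$ at once. The neuron thereby acquires a form of weight sharing that extends to letters it has never met.

## 1.2 Outline

Chapter 2 defines the learner and the task, reviews earlier work, and proves the impossibility bound. Chapter 3 proves the main theorem. Chapter 4 discusses its limits and lists open problems.

# Chapter 2. Background

Section 2.1 fixes notation and Section 2.2 describes the learner. Section 2.3 introduces patterns and encodings, and ends with our first result.

## 2.1 Basic Notation

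We write $[N]=\{1,\dots,N\}$, $|z|$ for the Euclidean norm, and $z[\ell]$ for a coordinate. Let $\phi(z)=\max(z,0)$ and $\operatorname{avg}_j=\frac1m\sum_{j=1}^m$. The symbols $\xi,\xi',\xi''$ denote independent standard Gaussians.

For partitions of $[k]$, we write $\pi'\le\pi$ if every block of $\pi'$ lies in a block of $\pi$. The blocks of $\pi\wedge\pi'$ are the nonempty intersections of blocks of $\pi$ and $\pi'$.

The letter $C$ denotes constants that depend only on the word length $k$ and on the hyperparameters $\beta_1,\beta_2,(\alpha_t),(\eta_t),(B_t)$ defined below. Subscripts indicate further dependence.

## 2.2 The Learner

### 2.2.1 The Network

On an input $x\in(\mathbb R^N)^k$ the network computes
$$h_j=b_j+\langle W_j,x\rangle,\qquad f=\operatorname{avg}_j a_j\phi(h_j),\qquad L=\frac1{1+e^{-f}},$$
where $W_j=(W_{j,1},\dots,W_{j,k})$. We call $L$ the *rating*. All parameters are initialized as independent $\mathcal N(0,1)$ variables.

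For a label $r\in\{0,1\}$, put $s=2r-1$. The binary cross-entropy loss is $\log(1+e^{-sf})$. Its derivative in $f$ is the *residual* $\rho=L-r$, and its second derivative is at most $1/4$. Moreover, $|\rho|$ is at most the loss. We set $\phi'(0)=0$.

### 2.2.2 Adam

Fix $0\le\beta_1<\sqrt{\beta_2}<1$, which includes the default values, and let $\varepsilon\ge0$. For a scalar parameter with gradients $G_1,\dots,G_t$, Adam [11] forms
$$A_t=\frac{\sum_{i\le t}\omega^{(1)}_{t,i}G_i}{\big(\sum_{i\le t}\omega^{(2)}_{t,i}G_i^2\big)^{1/2}+\varepsilon},\qquad \omega^{(d)}_{t,i}=\frac{(1-\beta_d)\beta_d^{\,t-i}}{1-\beta_d^{\,t}},$$
with $0/0=0$. Step $t$ uses the mean loss on a batch of $B_t$ words. It subtracts $\alpha_tA_t$ from each hidden weight and bias, and $\eta_tA_t$ from each $a_j$. We write $a^t,b^t,W^t,h_j^t,f_t,L_t,\rho_t$ for the quantities after $t$ steps.

**Lemma 2.1.** *Put $\beta=\sqrt{\beta_2}$ and $K_\beta=((1-\beta_2)(1-\beta_1^2/\beta_2))^{-1/2}$.*

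1. *$A_t$ is unchanged if $\varepsilon$ and all $G_i$ are multiplied by the same positive number.*
2. *$|A_t|\le K_\beta$. If $\varepsilon>0$, then also $|A_t|\le\max_i|G_i|/\varepsilon$.*
3. *For every real $D$,*
$$DA_t\ge|D|-(1+K_\beta)\sum_{i\le t}\beta^{t-i}|G_i-D|-K_\beta\varepsilon .$$

*Proof.* Part 1 is clear. The weights $\omega^{(d)}_{t,i}$ sum to one and lie between $(1-\beta_d)\beta_d^{t-i}$ and $\beta_d^{t-i}$. Together with Cauchy–Schwarz, this gives part 2.

For part 3, write $A_t=\bar G/(\bar V^{1/2}+\varepsilon)$. Then
$$|D|A_t-D=(\bar G-D)+A_t\big(|D|-\bar V^{1/2}-\varepsilon\big).$$
By the triangle inequality, both $|\bar G-D|$ and $\big|\bar V^{1/2}-|D|\big|$ are at most $\sum_i\beta^{t-i}|G_i-D|$. Multiply the identity by $\operatorname{sign}D$. □

**Assumption 2.2.** Put $H_t=1+\eta_1+\dots+\eta_t$. The learning rates are positive, $\eta_t$ is nonincreasing, $H_t\to\infty$, $B_t\to\infty$, $\sup_t\alpha_t/\alpha_{t+1}<\infty$, and
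$$\sum_t\Big(\eta_t^2+\frac{\eta_t}{\sqrt{B_t}}+\alpha_tH_t\Big)<\infty .$$

This assumption is in force throughout. It does not involve the pattern. One admissible choice is $\alpha_t=t^{-2}$, $\eta_t=t^{-1}$, $B_t=t$.

## 2.3 Identity Effects

### 2.3.1 Literature Review

Boix-Adserà et al. [3] extended one-hot impossibility to general template tasks, and proved that wide transformers can learn such tasks. Guan and Bradic [10] gave a classification version for transformer kernels. These positive results use attention, which compares letters by construction.

For fully connected networks, Geiger et al. [8] observed that dense random encodings allow equality to generalize. Tong and Pehlevan [14] analyzed the two-letter task with Gaussian encodings. We know of no earlier proof that such a network learns all equality patterns from encodings close to one-hot.

We use several known ideas. Adam behaves like sign descent [1], which can be analyzed using growing batches [2]. Adaptive methods are sensitive to irrelevant input components [12] and to small rotations of the data [7]. In those two papers the sensitivity is harmful, whereas here it causes generalization. Producing features with a few gradient steps and then using convexity in the output layer is a standard strategy [6]. Lemma 2.5 uses the Gaussian conditioning technique of [4].

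### 2.3.2 Patterns

The *shape* $\pi(w)$ of a word $w\in[N]^k$ is the partition of $[k]$ in which $p$ and $p'$ share a block exactly when $w_p=w_{p'}$.

**Definition 2.3.** *A pattern is a nonempty set $\mathcal S$ of shapes, with labels $r_\pi\in\{0,1\}$ and probabilities $q_\pi>0$ summing to one. To draw a word from a set of letters, choose $\pi$ with probability $q_\pi$ and assign distinct, uniformly random letters to its blocks. The word has label $r(w)=r_{\pi(w)}$, and we put $s(w)=2r(w)-1$.*

This includes AA, AAB, ABA versus ABB, and every Boolean combination of equalities between positions. In the language of [3], these are the binary template tasks that contain only wildcards.

Training words are drawn independently from the letters $[n]$, where $k\le n\le N-k$. A word is *novel* if all its letters exceed $n$.

### 2.3.3 Encodings

**Definition 2.4.** *Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I_N)$ vectors, drawn once. The noisy one-hot encoding of the letter $\ell$ is*
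$$u_\ell=\lambda(e_\ell+\sigma g_\ell),\qquad \lambda=1/\max\{1,\sigma\sqrt N\}.$$
*A word is encoded as $x(w)=(u_{w_1},\dots,u_{w_k})$.*

For $\sigma\le N^{-1/2}$ we have $\lambda=1$, and this is exactly the encoding of [9]. Put
$$\mu=\lambda\sigma=\min\{\sigma,N^{-1/2}\},\qquad \nu=\mu\sqrt N,\qquad v=k(\lambda^2+\nu^2).$$
Then $\max\{\lambda,\nu\}=1$ and $v\in[k,2k]$. The encoding, the initialization and the words are independent, and $\mathbb E$ averages over all three.

### 2.3.4 Fresh Words

List the words of the first several batches in order. The list may end with a test word, chosen independently of the encoding and the initialization. A word is *fresh* if none of its letters occurs in an earlier word of the list.

The vectors $u_\ell$ are almost surely linearly independent. For fresh $w$, the component of $x(w)$ orthogonal to all earlier inputs is therefore nonzero. Let $\hat x(w)$ be its normalization, and put $\xi_{j,w}=\langle W_j^0,\hat x(w)\rangle$.

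Let $\mathfrak F_t$ be generated by the encoding, by $a^0$ and $b^0$, by the words $w$ of the first $t$ batches, and by the numbers $\langle W_j^0,x(w)\rangle$ for these words.

**Lemma 2.5.**

1. *$a^t$, $b^t$ and $W^t-W^0$ are $\mathfrak F_t$-measurable. Given $\mathfrak F_t$ and the later words, the variables $\xi_{j,w}$ for later fresh words are independent $\mathcal N(0,1)$.*
2. *Condition on a list that uses at most $M$ letters. For fresh $w$,*
$$\mathbb E\big(\langle W_j^0,x(w)\rangle-\sqrt v\,\xi_{j,w}\big)^2\le CM^2\mu^2 .$$

*Proof.* The gradients involve $W^0$ only through its inner products with training inputs, so measurability follows by induction. Projections of a standard Gaussian vector on orthogonal subspaces are independent. This proves part 1.

For part 2, note that
$$\langle u_\ell,u_{\ell'}\rangle-\tfrac vk\mathbf 1_{\ell=\ell'}=\lambda\mu\big(g_\ell[\ell']+g_{\ell'}[\ell]\big)+\mu^2\big(\langle g_\ell,g_{\ell'}\rangle-N\mathbf 1_{\ell=\ell'}\big)$$
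has second moment at most $16\mu^2$. Let $\Gamma$ be the Frobenius norm of these deviations over the letters of the list, so that $\mathbb E\Gamma^2\le16M^2\mu^2$.

Let $\ell$ be a letter of $w$, and project $u_\ell$ on the span of the encodings of the letters in earlier words. If $\Gamma\le1/2$, their Gram matrix has eigenvalues at least $1/2$, so the projection has squared length at most $2\Gamma^2$. Otherwise its squared length is at most $|u_\ell|^2\le2+\Gamma\le10\Gamma^2$. Also $\big||x(w)|-\sqrt v\big|\le\sqrt k\,\Gamma$. Hence $|x(w)-\sqrt v\,\hat x(w)|\le8\sqrt k\,\Gamma$, and part 2 follows. □

### 2.3.5 Approximate Impossibility for Adam

**Theorem 2.6.** *Let $\varepsilon>0$ and $0\le\sigma\le N^{-1/2}$. For every $T$ and any two novel words $y,y'$,*
$$|\mathbb EL_T(y)-\mathbb EL_T(y')|\le C_T\Big(\sigma+\frac{\sigma}{m\varepsilon}\Big).$$

*Proof.* Condition on the training words. They use at most $C_T$ letters, which we call sampled. The word $y$ is fresh. By Lemma 2.5(1), the law of
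$$\tilde f(y)=\operatorname{avg}_j a_j^T\,\phi\big(b_j^T+\sqrt v\,\xi_{j,y}\big)$$
does not depend on $y$. It therefore suffices to bound $\mathbb E|f_T(y)-\tilde f(y)|$.

We have $|a_j^t|\le|a_j^0|+K_\beta H_T$ for $t\le T$. Put $z=W_{j,p}^T-W_{j,p}^0$. By Cauchy–Schwarz and Lemma 2.5(2), we only need to bound the second moment of
$$\langle z,u_{y_p}\rangle=z[y_p]+\sigma\langle z,g_{y_p}\rangle .$$

If $\ell$ is not sampled, every gradient of $W_{j,p}[\ell]$ has absolute value at most
$$\frac{\sigma}{m}\,(|a_j^0|+K_\beta H_T)\max_{\ell'\text{ sampled}}|g_{\ell'}[\ell]| .$$
Lemma 2.1(2) then gives $\mathbb Ez[\ell]^2\le C_T\sigma^2/(m\varepsilon)^2$. This applies in particular to $\ell=y_p$. For sampled $\ell$, the same lemma gives $|z[\ell]|\le C$.

Finally, $g_{y_p}$ is independent of $z$ and $\sigma^2N\le1$. Therefore
$$\sigma^2\,\mathbb E\langle z,g_{y_p}\rangle^2=\sigma^2\,\mathbb E|z|^2\le C_T\sigma^2+C_T\sigma^2/(m\varepsilon)^2 .\qquad\square$$

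# Chapter 3. Generalization from Small Noise

Section 3.1 reduces the problem to ordinary learning over the whole alphabet. Section 3.2 shows how Adam ties weights across positions, and Section 3.3 shows that tied weights reveal the shape of a word. Section 3.4 combines these facts to represent the pattern. The main theorem and its consequences are in Section 3.5.

## 3.1 A Reduction

In the *auxiliary experiment*, the training words and an independent test word $y$ are all drawn from the whole alphabet $[N]$. We write $\mathbb E_y$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the expectation and norms over $y$ alone.

**Lemma 3.1.** *Let $M=k(1+B_1+\dots+B_T)$. In the original experiment, a novel word $y_0$ of shape $\pi\in\mathcal S$ satisfies*
$$\mathbb E|L_T(y_0)-r(y_0)|\le q_\pi^{-1}\,\mathbb E\|\rho_T\|_1+2M^2/n,$$
*where the right side refers to the auxiliary experiment.*

*Proof.* Condition on the shapes of all words, with test shape $\pi$. In either experiment, two of the words share a letter with probability at most $M^2/n$.

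Any two lists with the given shapes and no shared letters differ by a permutation of the alphabet. Applying this permutation to both letters and coordinates preserves the law of the encoding and of the initialization. It also commutes with Adam. All such lists therefore have the same expected error. Errors lie in $[0,1]$, so averaging over the training shapes proves the claim. □

From now on we work in the auxiliary experiment. Let $E$ be the matrix with columns $u_\ell$, and define the event
$$\Omega_0=\Big\{\|E\|_{\rm op}\le4,\quad \operatorname{avg}_j\big((a_j^0)^2+(b_j^0)^2+|W_j^0|^2/N\big)\le2(k+2)\Big\}.$$
A standard Gaussian $N\times N$ matrix has operator norm at most $3\sqrt N$ with probability tending to one [15, Section 7.3]. With Chebyshev's inequality, this gives $\mathbb P(\Omega_0)\to1$ as $m,N\to\infty$. Here and below, such limits are uniform in $\sigma$ and $\varepsilon$.

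Each letter of $y$ is uniform on $[N]$. Hence, when $\|E\|_{\rm op}\le4$,
$$\|\langle z,x(y)\rangle\|_2\le4\sqrt k\,|z|/\sqrt N\qquad\text{for all }z\in\mathbb R^{kN}.\tag{3.1}$$

By (3.1) and Lemma 2.1(2), on $\Omega_0$ there are numbers $M_j$, determined by the initialization, such that for all $t$,
$$\|h_j^t-h_j^{t-1}\|_2\le C\alpha_t,\qquad\|h_j^t\|_2\le M_j,\qquad\operatorname{avg}_jM_j^2\le C.\tag{3.2}$$

For $a\in\mathbb R^m$ put $f_{t,a}=\operatorname{avg}_ja_j\phi(h_j^t)$. Since $|a_j^t-a_j^{t-1}|\le K_\beta\eta_t$, we also have on $\Omega_0$
$$\|f_{t,a}\|_2\le C(\operatorname{avg}_ja_j^2)^{1/2},\qquad\|f_t\|_2\le CH_t,\qquad\|f_t-f_{t-1}\|_2\le C(\eta_t+\alpha_tH_t).\tag{3.3}$$

## 3.2 How Adam Ties Weights

We first show that every finite history of activations occurs in a positive fraction of the neurons.

**Lemma 3.2.** *Fix $T_1$, $\delta>0$, and finitely many bounded rectangles of positive area in $\mathbb R^2$. There is $c_0>0$ such that, for large $m$ and $N$, the following holds with probability at least $1-\delta$. For each rectangle, and each assignment of signs $\varsigma_w$ to the words of the first $T_1$ batches, at least $c_0m$ neurons have $(a_j^0,b_j^0)$ in the rectangle and satisfy*
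$$\varsigma_w\,h_j^{t-1}(w)\ge1\qquad\text{for all }t\le T_1\text{ and all }w\text{ in batch }t.$$

*Proof.* We use induction on the number of batches. With no batches, the claim is the law of large numbers. There are finitely many rectangles and sign assignments, so it suffices to treat one of each with an arbitrarily small failure probability $\delta'$.

Let $\mathcal G$ be the set of neurons that meet the requirements through step $t-1$. It is $\mathfrak F_{t-1}$-measurable. Suppose that $|\mathcal G|\ge c'm$ and $\|E\|_{\rm op}\le4$. For $w$ in batch $t$, write
$$h_j^{t-1}(w)=\langle W_j^0,x(w)\rangle+\tilde h_j(w),\qquad\tilde h_j(w)=b_j^{t-1}+\langle W_j^{t-1}-W_j^0,x(w)\rangle .$$

The batch is independent of $\mathfrak F_{t-1}$. By (3.1), $\mathbb E[\tilde h_j(w)^2\mid\mathfrak F_{t-1}]$ is bounded by a constant for $j\in\mathcal G$. Markov's inequality gives a constant $R'$ such that, with probability at least $1-\delta'/2$, half of $\mathcal G$ satisfies $|\tilde h_j(w)|\le R'$ on the whole batch.

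With probability tending to one, all words of the batch are fresh. Condition on $\mathfrak F_{t-1}$ and on the batch, which together determine the $\tilde h_j(w)$. By Lemma 2.5(1), the events
$$\{\varsigma_w\sqrt v\,\xi_{j,w}\ge R'+2\text{ for all }w\text{ in the batch}\}$$
are independent over $j$. Each has probability at least $c''=\mathbb P(\xi\ge R'+2)^{B_t}$. With probability tending to one, they hold for at least $c'c''m/3$ neurons of that half.

Since $\mu\le N^{-1/2}$, Lemma 2.5(2) shows that the fraction of neurons with $|\langle W_j^0,x(w)\rangle-\sqrt v\,\xi_{j,w}|>1$ for some $w$ in the batch tends to zero in probability. Removing them leaves at least $c'c''m/4$ neurons, which meet the requirements through step $t$. □

Next we follow a neuron that fires exactly twice. Put $\zeta_t=\omega^{(1)}_{t,t}/(\omega^{(2)}_{t,t})^{1/2}$, which lies in $[1-\beta_1,(1-\beta_2)^{-1/2}]$.

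Suppose that $\varepsilon=0$ and that a hidden parameter has gradient $x\ne0$ at step $t_0$, gradient $-x'$ at step $t_0+1$, and zero gradient at all other steps. By the definition of $A_t$, its total displacement is $-cU_\theta(x,x')$, where
$$U_\theta(x,x')=\theta\operatorname{sign}x+\frac{\beta_1x-x'}{\sqrt{\beta_2x^2+x'^2}},\tag{3.4}$$
$$c=\sum_{t>t_0}\alpha_t\zeta_t\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^{t-t_0-1},\qquad\theta=\frac{\alpha_{t_0}\zeta_{t_0}}{c}.$$
Since $\alpha_t/\alpha_{t+1}$ is bounded, $\theta\le\Theta$ for a constant $\Theta$ that does not depend on $t_0$.

Let $w,w'$ be words of the same shape in batches $t_0$ and $t_0+1$. Define $V=(V_1,\dots,V_k)$ by
$$V_p[\ell]=U_\theta\big(g_{w_p}[\ell],\,g_{w'_p}[\ell]\big).\tag{3.5}$$
This vector does not involve $\sigma$. Moreover, $V_p=V_{p'}$ whenever $p$ and $p'$ share a block of the shape.

A neuron is *imprinted by $(w,w')$ through step $T_1$* if, during the first $T_1$ steps, its preactivation is at least $1$ on $w$ and $w'$ and at most $-1$ on every other training word.

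**Lemma 3.3.** *Fix $t_0$ and $\delta,\rho_*\in(0,1)$. There are $T_1>t_0$, $\Delta\in(0,\delta]$ and $K$ such that the following holds whenever $\sigma>0$ and $Km\varepsilon\le\mu$.*

*Suppose the training residuals $\rho,\rho'$ of $w,w'$ have absolute value at least $\rho_*$. Then there is a number $\bar a$, determined by $\rho,\rho'$ and with $|\bar a|\le\eta_{t_0}\zeta_{t_0}$, with the following property. If neuron $j$ is imprinted by $(w,w')$ through step $T_1$ and $|a_j^0-\bar a|\le\Delta$, then for all $t\ge T_1$,*
$$|b_j^t-b_j^0+cU_\theta(1,1)|\le\delta,\qquad\big|W_{j,p}^t[\ell]-W_{j,p}^0[\ell]+cV_p[\ell]\big|\le\delta .$$
*The second bound holds for all $p$ and $\ell$ such that*
$$\ell\notin\{w_p,w_p'\},\qquad\delta\le|g_{w_p}[\ell]|\le1/\delta,\qquad|g_{w'_p}[\ell]|\le1/\delta.\tag{3.6}$$

*Proof.* Choose $T_1>t_0$ with $2K_\beta\sum_{t>T_1}\alpha_t\le\delta/2$. Through step $T_1$, the gradients of the neuron vanish except at steps $t_0$ and $t_0+1$.

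Put $x=g_{w_p}[\ell]$ and $x'=g_{w'_p}[\ell]$. At those two steps, the gradients of $W_{j,p}[\ell]$ are $\chi\mu x$ and $\chi'\mu x'$, where
$$\chi=\frac{a_j^0\rho}{mB_{t_0}},\qquad\chi'=\frac{a_j^{t_0}\rho'}{mB_{t_0+1}} .$$

The two words have the same label, so $\vartheta=\rho'B_{t_0}/(\rho B_{t_0+1})$ lies in a fixed compact subset of $(0,\infty)$. Set
$$\bar a=\operatorname{sign}(\rho)\,\eta_{t_0}\zeta_{t_0}\,\frac{\vartheta}{1+\vartheta}.$$

The gradient of $a_j$ at step $t_0$ has the sign of $\rho$ and size at least $\rho_*/(mB_{t_0})$. Also $m\varepsilon\le1/K$. Hence
$$a_j^{t_0}=a_j^0-\operatorname{sign}(\rho)\,\eta_{t_0}\zeta_{t_0}+O(1/K).$$
Let $\Delta\to0$ and $K\to\infty$. Uniformly over the allowed data, $m\chi$ stays above a positive constant, and
$$\chi'/\chi=\vartheta\,a_j^{t_0}/a_j^0\to-1,\qquad\tilde\varepsilon:=\varepsilon/(\chi\mu)\to0 .$$

By Lemma 2.1(1), the weight moves as if its gradients were $x$ and $(\chi'/\chi)x'$ and the stabilizer were $\tilde\varepsilon$. Its displacement through step $T_1$ is continuous in $(x,x',\chi'/\chi,\tilde\varepsilon)$ wherever $x\ne0$. Condition (3.6) confines $(x,x')$ to a compact set on which $x\neq0$. So for small $\Delta$ and large $K$, the displacement is within $\delta/2$ of its value at $\chi'/\chi=-1$, $\tilde\varepsilon=0$.

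Steps after $T_1$ contribute at most $\delta/4$ to the true displacement, and at most $\delta/4$ to the ideal displacement $-cU_\theta(x,x')$. This proves the second bound. The bias is the case $x=x'=1$, with the smaller stabilizer $\varepsilon/\chi$. □

## 3.3 Reading the Shape of a Word

We will see that for a new letter $\ell$, the number $\langle V_p,u_\ell\rangle$ is approximately distributed as
$$X=\lambda U_\theta(\xi,\xi')+\nu\,\big(\mathbb EU_\theta(\xi,\xi')^2\big)^{1/2}\xi'' .$$
For a partition $\pi$, put $S_\pi=\sum_{P\in\pi}|P|X_P$, where the $X_P$ are independent copies of $X$. The parameters range over the compact set
$$\mathcal P=\{(\theta,\lambda,\nu)\in[0,\Theta]\times[0,1]^2:\ \max(\lambda,\nu)=1\}.$$

**Lemma 3.4.** *For each $\delta>0$ there is a finite set $\mathcal F\subset C_c^\infty(\mathbb R)$ with the following property. For every point of $\mathcal P$ and every partition $\pi$ of $[k]$, some $F\in\mathcal F$ satisfies*
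$$|\mathbb EF(S_{\pi'})-\mathbf 1_{\pi'=\pi}|\le\delta\qquad\text{for all }\pi'\le\pi .$$

*Proof.* Fix a point of $\mathcal P$. The function $U_\theta$ is bounded, and for $x\ne0$ it is analytic and nonconstant in $x'$. Thus $X$ has no atoms, and $\psi(z)=\log\mathbb Ee^{zX}$ is finite.

We claim that
$$\psi(z+z')-\psi(z)-\psi(z')\to\infty\qquad\text{as }z,z'\to\infty.\tag{3.7}$$
By convexity, this expression is nondecreasing in each of $z,z'\ge0$. Let $x^*$ be the essential supremum of $X$, so that $\psi'(z')\to x^*$ as $z'\to\infty$. If $x^*=\infty$, the claim follows at once. Otherwise the limit in $z'$ is $-\log\mathbb Ee^{z(X-x^*)}$. This tends to infinity with $z$, because $X$ has no atom at $x^*$.

Any strict refinement $\pi'$ of $\pi$ arises by repeatedly splitting a block in two. So (3.7) gives
$$\mathbb Ee^{zS_{\pi'}}/\mathbb Ee^{zS_\pi}\to0\qquad\text{as }z\to\infty .$$
The law of $S_\pi$ is therefore not a linear combination of the laws of $S_{\pi'}$ with $\pi'<\pi$. View these laws as linear functionals on $C_c^\infty(\mathbb R)$. By linear algebra, some $F$ satisfies the required relations exactly.

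By continuity, the same $F$ works within $\delta$ on a neighborhood of the chosen point. Compactness of $\mathcal P$ finishes the proof. □

The initial weights add Gaussian noise to every preactivation. The next lemma shows that the biases can compensate for it.

**Lemma 3.5.** *Let $G$ be continuous with compact support, and let $\delta>0$. There is a finite set of functions, each a finite sum $Q(z)=\sum_ld_l\phi(z+\kappa_l)$, such that for every $v\in[k,2k]$ one of them satisfies*
$$\sup_z|\mathbb EQ(z+\sqrt v\,\xi)-G(z)|\le\delta .$$

*Proof.* Gaussian convolution is a contraction on $C_0(\mathbb R)$. A finite signed measure that annihilates its range has zero Fourier transform, since the Fourier transform of a Gaussian never vanishes. By Hahn–Banach, the range is dense.

Compactly supported piecewise linear functions are dense in $C_0(\mathbb R)$ and have the stated form. So for each $v$, one of them achieves error $\delta/2$. It is Lipschitz, so it achieves error $\delta$ for nearby $v$. Now use compactness of $[k,2k]$. □

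## 3.4 Representing the Pattern

**Proposition 3.6.** *Fix a pattern and $\delta\in(0,1)$. There are $T_1,R,K$ such that the following holds whenever $m,N\ge K$, $\sigma>0$ and $Km\varepsilon\le\mu$. With probability at least $1-\delta$, the event $\Omega_0$ occurs and some $a^*\in[-R,R]^m$ satisfies*
$$\|f_{t,a^*}-s\|_1\le\delta\qquad\text{for all }t\ge T_1 .$$

*Proof.* The matrix $(\mathbf 1_{\pi\le\pi'})_{\pi,\pi'\in\mathcal S}$ is unitriangular in a suitable ordering. So there are numbers $\gamma_\pi$ with
$$s(y)=\sum_{\pi\in\mathcal S}\gamma_\pi\mathbf 1_{\pi\le\pi(y)}.\tag{3.8}$$
Put $\bar\gamma=\sum_\pi|\gamma_\pi|$ and $\delta_1=\delta^2/(10\bar\gamma)$.

**Choice of constants.** We make the following choices in order. None of the constants depends on $m$, $N$, $\sigma$ or $\varepsilon$.

1. Take $\mathcal F$ from Lemma 3.4 with accuracy $\delta_1$. Choose $J$ with $\max_{F\in\mathcal F}\sup|F|\le\delta_1\sqrt J$.
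2. Choose $t_0$ so that, with probability at least $1-\delta/8$, batches $t_0$ and $t_0+1$ each contain $J$ words of every shape in $\mathcal S$. This fixes $c$ and $\theta$. Put $z_0=U_\theta(1,1)$.
3. Apply Lemma 3.5 with accuracy $\delta_1$ to $z\mapsto F(-z/c-z_0)$, for each $F\in\mathcal F$. Let $\bar d\ge1$ bound $\sum_l|d_l|$ over the finitely many resulting functions.
4. Choose $\delta_2\in(0,1)$ with $C\bar d\sqrt{\delta_2}\le\delta_1$, where $C$ is the constant in (3.10) below.
5. Choose $\rho_*$ so that the following event has probability at most $\delta/8$: $\Omega_0$ occurs, and some residual in batch $t_0$ or $t_0+1$ has absolute value below $\rho_*$. This is possible by (3.3) and Markov's inequality.
6. Take $T_1$ and $\Delta$ from Lemma 3.3 with accuracy $\delta_2$.
7. Cover $[-\eta_{t_0}\zeta_{t_0},\eta_{t_0}\zeta_{t_0}]$ by finitely many intervals $I$ of length $\Delta$. Apply Lemma 3.2, with failure probability $\delta/8$, to the rectangles $I\times[\kappa_l-\Delta,\kappa_l+\Delta]$ for all knots $\kappa_l$ from item 3. This gives $c_0$.

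For the actual values of $(\theta,\lambda,\nu)$, select for each $\pi\in\mathcal S$ a function $F_\pi$ as in Lemma 3.4. Item 3 then provides coefficients with
$$\sup_z\Big|\sum_ld_{\pi,l}\,\mathbb E\phi\big(\kappa_{\pi,l}-c(z_0+z)+\sqrt v\,\xi\big)-F_\pi(z)\Big|\le\delta_1.\tag{3.9}$$

**The output weights.** For each $\pi$, pair the first $J$ words of shape $\pi$ in batch $t_0$ with the first $J$ in batch $t_0+1$. Index all the pairs by $i$. Let $\pi_i$ be the shape of pair $i$, let $V^i$ be its vector (3.5), and put
$$S^i(y)=\langle V^i,x(y)\rangle .$$

Let $\Omega'$ be the event on which all of the following hold:

- $\Omega_0$ occurs, and so do the favorable outcomes of items 2, 5 and 7;
- all words in the first $T_1$ batches are fresh;
- for each pair and each position, at most $4\delta_2N$ coordinates violate (3.6) with $\delta_2$ in place of $\delta$.

The last two conditions have probability tending to one. Hence $\mathbb P(\Omega')\ge1-\delta/2$ for large $m$ and $N$.

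On $\Omega'$, let $\bar a_i$ be the number that Lemma 3.3 assigns to pair $i$. Let $\mathcal G_{i,l}$ be the set of neurons imprinted by pair $i$ through step $T_1$ that satisfy $|a_j^0-\bar a_i|\le\Delta$ and $|b_j^0-\kappa_{\pi_i,l}|\le\Delta$. These sets are determined by $\mathfrak F_{T_1}$, and each has at least $c_0m$ elements. Define
$$a_j^*=\sum_{(i,l):\,j\in\mathcal G_{i,l}}\frac{m\,\gamma_{\pi_i}d_{\pi_i,l}}{J\,|\mathcal G_{i,l}|}.$$
Then $|a_j^*|\le R:=\bar\gamma\bar d/c_0$, and
$$f_{t,a^*}(y)=\sum_i\frac{\gamma_{\pi_i}}J\sum_l\frac{d_{\pi_i,l}}{|\mathcal G_{i,l}|}\sum_{j\in\mathcal G_{i,l}}\phi(h_j^t(y)).$$
We compare this with $s(y)$ in three steps.

**Step 1: replacing the trained weights.** Let $j\in\mathcal G_{i,l}$ and $t\ge T_1$. Every entry of $W_j^t-W_j^0+cV^i$ has size at most $2K_\beta\sum_{t'}\alpha_{t'}$. By Lemma 3.3, all but a fraction $4\delta_2$ of them have size at most $\delta_2$. So (3.1) gives
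$$\big\|h_j^t(y)-\big(\kappa_{\pi_i,l}-c(z_0+S^i(y))+\langle W_j^0,x(y)\rangle\big)\big\|_2\le C\sqrt{\delta_2}.\tag{3.10}$$
Let $f^\sharp$ be the function obtained from $f_{t,a^*}$ by making these replacements. It does not depend on $t$, and $\|f_{t,a^*}-f^\sharp\|_2\le\bar\gamma\delta_1$ on $\Omega'$.

**Step 2: averaging over neurons.** Place $y$ after the first $T_1$ batches. On $\Omega'$, the norm $\|f^\sharp\|_2$ is bounded by a constant, by Step 1 and (3.3). By Cauchy–Schwarz, words $y$ that are not fresh contribute $o(1)$ to $\|f^\sharp-s\|_1$ as $N\to\infty$.

For fresh $y$, replace $\langle W_j^0,x(y)\rangle$ by $\sqrt v\,\xi_{j,y}$. By Lemma 2.5(2) and $|\mathcal G_{i,l}|\ge c_0m$, the expected error is $o(1)$.

Given $\mathfrak F_{T_1}$ and $y$, the $\xi_{j,y}$ are independent standard Gaussians. Since $\phi$ is 1-Lipschitz, each average over $\mathcal G_{i,l}$ has conditional variance at most $v/(c_0m)$. Replacing it by its conditional mean costs another $o(1)$. By (3.9), the result is within $\bar\gamma\delta_1$ of
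$$\sum_i\frac{\gamma_{\pi_i}}JF_{\pi_i}(S^i(y)).\tag{3.11}$$

**Step 3: averaging over pairs.** Condition only on the words, all of them fresh. The vector $V^i_p$ depends only on the block $P\in\pi_i$ that contains $p$, so we call it $V^i_P$. Distinct pairs $(i,P)$ use distinct letters. The vectors $V_P^i$ are therefore independent. Their entries are independent and bounded, and they are centered because $U_\theta$ is odd.

For a letter $\ell$ of $y$,
$$\langle V_P^i,u_\ell\rangle=\lambda V_P^i[\ell]+\nu N^{-1/2}\langle V_P^i,g_\ell\rangle ,$$
and $g_\ell$ is independent of all the $V_P^i$. Given these vectors, the second terms are jointly Gaussian, and independent for distinct $\ell$. For equal $\ell$, their covariances are $\nu^2\langle V_P^i,V_{P'}^{i'}\rangle/N$. By the law of large numbers, the normalized Gram matrix tends to $\mathbb EU_\theta(\xi,\xi')^2$ times the identity.

Consequently, the numbers $\langle V_P^i,u_\ell\rangle$ can be coupled to independent copies of $X$ with mean-square error $o(1)$, uniformly in $\lambda$ and $\nu$. In $S^i(y)$, the number $\langle V_P^i,u_\ell\rangle$ occurs once for each position in $P$ at which $y$ has the letter $\ell$. These sets of positions, when nonempty, are the blocks of $\pi_i\wedge\pi(y)$. Thus the $S^i(y)$ are coupled to independent copies of $S_{\pi_i\wedge\pi(y)}$.

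We have $\pi\wedge\pi(y)=\pi$ exactly when $\pi\le\pi(y)$. By Lemma 3.4, the choice of $J$, and (3.8), the expected distance between (3.11) and $s(y)$ is at most $2\bar\gamma\delta_1+o(1)$.

Adding the errors of the three steps gives
$$\mathbb E\Big[\mathbf 1_{\Omega'}\sup_{t\ge T_1}\|f_{t,a^*}-s\|_1\Big]\le4\bar\gamma\delta_1+o(1)\le\delta^2/2$$
for large $K$. Markov's inequality completes the proof. □

## 3.5 The Main Theorem

It remains to show that Adam finds output weights that do as well as those just constructed.

**Theorem 3.7 (Generalization of Equality Patterns).** *Consider the learner of Section 2.2 under Assumption 2.2, with the encoding of Definition 2.4. Fix any pattern and any $\delta>0$. There is $T_0$ such that for every $T\ge T_0$ there is $K$ with the following property. If*
$$m\ge K,\qquad n\ge K,\qquad\sigma>0,\qquad Km\varepsilon\le\min\{\sigma,N^{-1/2}\},$$
*then every novel word $y$ with shape in $\mathcal S$ satisfies*
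$$\mathbb E\,|L_T(y)-r(y)|\le\delta .$$
*The numbers $T_0$ and $K$ do not depend on $m$, $n$, $N$, $\sigma$ or $\varepsilon$.*

*Proof.* Since $\delta\in(0,1)$ is arbitrary, Lemma 3.1 reduces the claim to $\mathbb E\|\rho_T\|_1\le5\delta$ in the auxiliary experiment. Put
$$\mathcal L_t(a)=\mathbb E_y\log\big(1+e^{-s(y)f_{t,a}(y)}\big),\qquad\mathcal L_t=\mathcal L_t(a^t).$$

**A comparison point.** On $\Omega_0$ we have $\|f_{t,a^0}\|_2^2\le C$ for all $t$. Choose $\Lambda\ge1$ with $e^{-\Lambda/2}+C/\Lambda\le\delta$. Apply Proposition 3.6 with accuracy $\delta/\Lambda$, and call its event $\Omega_1\subset\Omega_0$. Put $a^\circ=a^0+\Lambda a^*$.

The loss is 1-Lipschitz, and $\log(1+e^{z-\Lambda})\le e^{-\Lambda/2}+z^2/(2\Lambda)$. So on $\Omega_1$, for $t\ge T_1$,
$$\mathcal L_t(a^\circ)\le\mathbb E_y\log\big(1+e^{|f_{t,a^0}|-\Lambda}\big)+\Lambda\|f_{t,a^*}-s\|_1\le2\delta.\tag{3.12}$$

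**One step of descent.** Define
$$D_{t,j}=\mathbb E_y\big[\rho_{t-1}(y)\,\phi(h_j^{t-1}(y))\big],$$
and let $\hat D_{t,j}$ be the corresponding mean over batch $t$. The gradient of $a_j$ is $\hat D_{t,j}/m$. By Lemma 2.1(1), $a_j$ moves as if its gradients were $\hat D_{t,j}$ and the stabilizer were $m\varepsilon$.

On $\Omega_0$, the bound (3.2) gives $\mathcal L_t(a^t)\le\mathcal L_{t-1}(a^t)+C\alpha_tH_t$. Expand $\mathcal L_{t-1}(a^t)$ around $a^{t-1}$. The second-order term is at most $C\eta_t^2$ by (3.3), and Lemma 2.1(3) controls the first-order term. We obtain
$$\mathcal L_t\le\mathcal L_{t-1}-\eta_t\operatorname{avg}_j|D_{t,j}|+Z_t+K_\beta\eta_tm\varepsilon,\tag{3.13}$$
where
$$Z_t=C\Big(\eta_t^2+\alpha_tH_t+\eta_t\sum_{i\le t}\beta^{t-i}\operatorname{avg}_j|\hat D_{i,j}-D_{t,j}|\Big)\ge0 .$$

Batch $i$ is independent of the encoding, the initialization and the earlier batches. So (3.2) gives
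$$\mathbb E\big[\mathbf 1_{\Omega_0}\operatorname{avg}_j|\hat D_{i,j}-D_{i,j}|\big]\le CB_i^{-1/2}.$$
On $\Omega_0$, the bounds (3.2) and (3.3) also give
$$\operatorname{avg}_j|D_{i+1,j}-D_{i,j}|\le C(\eta_i+\alpha_iH_i).$$
Telescoping from $i$ to $t$ and summing the geometric series, we find
$$\mathbb E[\mathbf 1_{\Omega_0}Z_t]\le\bar Z_t:=C\Big(\eta_t^2+\alpha_tH_t+\eta_t\sum_{i\le t}\beta^{t-i}\big(B_i^{-1/2}+\eta_i+\alpha_iH_i\big)\Big).$$
Since $\eta_t\le\eta_i$ for $i\le t$, Assumption 2.2 gives $\sum_t\bar Z_t<\infty$.

**Convexity.** The function $a\mapsto\mathcal L_{t-1}(a)$ is convex, and $|a_j^{t-1}-a_j^\circ|\le\Lambda R+K_\beta H_t$. By (3.12), on $\Omega_1$ and for $t>T_1$,
$$\mathcal L_{t-1}-2\delta\le(\Lambda R+K_\beta H_t)\operatorname{avg}_j|D_{t,j}| .$$
Put $\tilde\eta_t=\eta_t/(\Lambda R+K_\beta H_t)\in(0,1)$. Then (3.13) gives
$$\mathcal L_t-2\delta\le(1-\tilde\eta_t)(\mathcal L_{t-1}-2\delta)+Z_t+K_\beta\eta_tm\varepsilon .$$
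Iterate this inequality pathwise on $\Omega_1$, starting from $\mathcal L_{T_1}\le CH_{T_1}$. Taking expectations,
$$\mathbb E[\mathbf 1_{\Omega_1}\mathcal L_T]\le2\delta+CH_{T_1}\prod_{T_1<t\le T}(1-\tilde\eta_t)+\sum_{T_1<t\le T}\bar Z_t\prod_{t<i\le T}(1-\tilde\eta_i)+K_\beta H_Tm\varepsilon .$$

We have $\sum_{t<i\le T}\eta_i/H_i\ge1-H_t/H_T$, and $H_T\to\infty$. Hence $\sum_t\tilde\eta_t=\infty$, and each product above tends to zero as $T\to\infty$. By dominated convergence, the two middle terms add up to at most $\delta$ for all $T\ge T_0$, with $T_0$ independent of $m,n,N,\sigma,\varepsilon$.

Given $T$, the last term is at most $\delta$ for large $K$, since $m\varepsilon\le1/K$. Finally, $|\rho_T|$ is bounded both by the loss and by $1$. Therefore
$$\mathbb E\|\rho_T\|_1\le\mathbb E[\mathbf 1_{\Omega_1}\mathcal L_T]+\mathbb P(\Omega_1^c)\le5\delta .\qquad\square$$

Theorems 2.6 and 3.7 together locate the noise level at which generalization begins.

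**Corollary 3.8.** *Take $T$ and $K\ge1$ as in Theorem 3.7. Let $m,n\ge K$ and $0<Km\varepsilon\le N^{-1/2}$. Let $y,y'$ be novel words with labels $1$ and $0$. There is $c_*>0$, independent of $m,n,N,\varepsilon$, such that*
$$\sigma\le c_*m\varepsilon\ \Longrightarrow\ |\mathbb EL_T(y)-\mathbb EL_T(y')|\le\delta,$$
$$\sigma\ge Km\varepsilon\ \Longrightarrow\ \mathbb EL_T(y)-\mathbb EL_T(y')\ge1-2\delta .$$

*Proof.* The second implication is Theorem 3.7. For the first, use Theorem 2.6 with $m\varepsilon\le N^{-1/2}$ and $c_*=\min\{1,\delta/(2C_T)\}$. □

**Remark 3.9.** For the identity pattern, the matrix studied in [9] is $\mathcal T=\operatorname{diag}(I,ESE^{-1})$, where $S$ swaps the coordinates Y and Z. Fix $\delta<1/2$ and $T,m,n,N$ as in Theorem 3.7. Let $\sigma\to0$, with either $\varepsilon=0$ or $\varepsilon=\sigma/(Km)$.

Then $E\to I$, so $\|\mathcal T^\top\mathcal T-I\|_F\to0$ almost surely. The mean ratings of YY and YZ nevertheless stay at least $1-2\delta$ apart. By dominated convergence, Adam satisfies no bound of the form
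$$\big|\mathbb E[L_T(\mathrm{YY})-L_T(\mathrm{YZ})\mid E]\big|\le C'\,\|\mathcal T^\top\mathcal T-I\|_F$$
with $C'$ independent of the encoding and of $\varepsilon$.

# Chapter 4. Conclusions

For the learner studied here, the impossibility of generalizing from one-hot encodings survives only noise of order $m\varepsilon$. Well below this level, all novel words receive nearly the same mean rating. Well above it, a wide enough network trained on a large enough alphabet learns any given equality pattern. The architecture contains no comparison between positions. Adam builds one from the noise that repeated letters have in common.

The theorem is qualitative. Its proof uses a fraction of the neurons that is exponentially small in the number of early training words, so the widths it certifies are very large. It also takes the alphabet so large that training words rarely share a letter. It therefore does not predict the outcome of the 26-letter experiments in [9], and we report no experiments of our own.

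## 4.1 Open Problems

The most direct question is how the width and the number of training words must grow with $k$ and $1/\delta$. Good bounds would probably need an argument that uses typical neurons.

A second question concerns many passes over a small alphabet. The network can then memorize individual letters, and Lemma 3.1 gives no information. We have also not treated test words such as AAY, which mix seen and unseen letters.

Finally, the weight tying in Section 3.2 comes from the form of the first-layer gradient, which is the same at every depth. It would be interesting to extend Theorem 3.7 to deeper networks, and to constant learning rates and batch sizes.
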